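# When Does Reward Pretraining Help? The Minimax Reward Error in Adversarial Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2026) analyze pretraining in adversarial imitation learning through the *reward error*: the error that the initial reward makes when it compares the initial policy with a soft-optimal expert. Their algorithm, CoPT-AIL, ties the reward to the log-likelihood of a cloned policy. With $S$ states, $A$ actions, horizon $H$ and $N$ demonstrations, its reward error is $\widetilde O(CSAH^2/N)$, where $C$ is a concentrability coefficient. We determine how far this can be improved. Over all pretraining procedures, the minimax reward error is
$$\frac HN\Big(SH+\sqrt{\min\{SA,N\}}\Big),$$
up to logarithms and a subpolynomial factor in the second term. Without reward pretraining it is $\frac HN(SH+\sqrt N)$, so reward pretraining starts to help at $N\approx S^2H^2+SA$. The optimal rate is attained by training the policy and the reward on different halves of the data, and tying them is suboptimal for large action spaces. We also find the rate of CoPT-AIL itself. The coefficient $C$ can be removed, but in the worst case CoPT-AIL improves on plain cloning with a zero reward only once $N\gtrsim S^2A^2H^2$.

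## 1 Introduction

Imitation learning builds a policy from expert demonstrations when no reward is available. Behavioral cloning (BC) fits the expert's actions offline (Pomerleau, 1991). Adversarial imitation learning (AIL) alternates between learning a reward and optimizing a policy in the environment (Ho and Ermon, 2016). Since interaction is costly, several methods pretrain both components on the demonstrations (Watson et al., 2023; Yue et al., 2024).

Xu et al. (2026) gave this practice a theoretical target. In their bound on the imitation gap after $K$ iterations, the initial reward enters through a single term, $\mathcal E(\pi,r)/K$. Here $(\pi,r)$ is the initial policy–reward pair and
$$\mathcal E(\pi,r):=\big(V^{\pi^{\rm E}}_{r^\star}-V^{\pi}_{r^\star}\big)-\big(V^{\pi^{\rm E}}_{r}-V^{\pi}_{r}\big),$$
where $V^\pi_r$ is the value of $\pi$ under $r$, $\pi^{\rm E}$ is the expert and $r^\star$ is the true reward. CoPT-AIL takes $\pi$ to be a smoothed BC policy and sets $r=\log\pi$. This gives $\mathcal E=\widetilde O(CSAH^2/N)$, where $C$ is the largest ratio between the state distributions of the clone and the expert.

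An upper bound alone does not show that a pretrained reward beats an untrained one, or that co-pretraining is the best way to obtain it. Lower bounds on the imitation gap do not settle these questions either, because a poor policy has zero reward error if the reward reports its shortfall correctly. We answer them with three contributions.

- First, we prove a lower bound for every procedure that outputs a policy and a real-valued reward (Theorem 1). One term shows that compounding errors affect evaluation as well as execution. The other comes from the difficulty of estimating the expert's entropy.
- Second, we prove larger lower bounds for untrained rewards, for all rewards tied to the policy, and for CoPT-AIL (Propositions 1 and 2).
- Finally, we give upper bounds that match all four lower bounds without any concentrability coefficient (Theorem 2 and Proposition 3). The optimal procedure runs BC twice, on disjoint data.

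| Procedure | Worst-case reward error | Improves on row 1 when |
|---|---|---|
| Best with an untrained reward | $\frac HN\big(SH+\sqrt N\big)$ | |
| CoPT-AIL | $\frac HN\min\{SAH,N\}$ | $N\gg S^2A^2H^2$ |
| Best with $r=\log\pi$ | $\frac HN\big(SH+m\big)$ | $N\gg S^2H^2+S^2A^2$ |
| Best overall | $\frac HN\big(SH+\sqrt m\big)$ | $N\gg S^2H^2+SA$ |

*Table 1. Here $m=\min\{SA,N\}$, $N\ge SH$ and $H\gtrsim\log S$. Each rate is both an upper and a lower bound up to logarithms, except that the last lower bound has $m^{1/2-o(1)}$ in place of $\sqrt m$. This exception matters only when $A>SH^2$.*

## 2 Preliminaries

**Markov Decision Process.** An instance $M=(\mathcal S,\mathcal A,P,r^\star,H,\rho)$ has $S$ states, $A\ge2$ actions, transitions $P_h$, rewards $r^\star_h(s,a)\in[0,1]$ and initial distribution $\rho$. For any real-valued reward $r$, let $V^\pi_r=\mathbb E^\pi\sum_{h=1}^Hr_h(s_h,a_h)$. We write $\mathrm{KL}(\pi\|\pi')$ for the divergence between the trajectory laws of two policies. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and
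$$m=\min\{SA,N\},\qquad B=H\log(eA),\qquad L=\log\big(e^2A(N+1)\big).$$

**Soft-Optimal Experts.** Given a reward $r$, define
$$V^{\rm soft}_{H+1}=0,\qquad Q^{\rm soft}_h=r_h+P_hV^{\rm soft}_{h+1},\qquad V^{\rm soft}_h(s)=\log\sum_ae^{Q^{\rm soft}_h(s,a)}.$$
The soft-optimal policy is $\pi^{[r]}_h=\exp(Q^{\rm soft}_h-V^{\rm soft}_h)$. As in Xu et al., the expert is $\pi^{\rm E}=\pi^{[r^\star]}$. We denote its state distribution at step $h$ by $d_h$.

The function $\log\pi^{[r]}$ is a potential-based shaping of $r$ (Ng et al., 1999). Indeed, telescoping gives, for every policy $\pi$,
$$\mathbb E^\pi\Big[\sum_{j\ge h}\log\pi^{[r]}_j(a_j|s_j)\,\Big|\,s_h=s\Big]=\mathbb E^\pi\Big[\sum_{j\ge h}r_j(s_j,a_j)\,\Big|\,s_h=s\Big]-V^{\rm soft}_h(s).\tag{1}$$
The soft values of $r^\star$ are at most $B$, so
$$0\le\mathbb E^\pi\Big[\sum_{j\ge h}-\log\pi^{\rm E}_j(a_j|s_j)\,\Big|\,s_h=s\Big]\le B.\tag{2}$$
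Applying (1) to both $r^\star$ and $r$ yields
$$\mathcal E(\pi,r)+\mathrm{KL}(\pi\|\pi^{[r]})=\mathrm{KL}(\pi^{\rm E}\|\pi^{[r]})+\mathrm{KL}(\pi\|\pi^{\rm E}).\tag{3}$$

**Pretraining Rules.** A *rule* is a possibly randomized map from $N$ independent reward-free expert trajectories to a policy $\hat\pi$ and a real-valued reward $\hat r$. Its *risk* is
$$\sup_M\mathbb E\,|\mathcal E(\hat\pi,\hat r)|.$$
The absolute value is needed because rescaling $\hat r$ can make the signed error arbitrarily negative.

A rule has an *untrained reward* if $\hat r$ depends only on its internal randomness. It is *tied* if $\hat r=\log\hat\pi$. For a tied rule $\pi^{[\hat r]}=\hat\pi$, so $\mathcal E\ge0$ by (3).

**Behavioral Cloning.** Let $N_h(s)$ and $N_h(s,a)$ be the visit counts, and define
$$\hat\pi^\lambda_h(a|s)=\frac{N_h(s,a)+\lambda}{N_h(s)+\lambda A},$$
with $\hat\pi^0$ uniform at unvisited states. The CoPT-AIL rule analyzed by Xu et al. (2026, Appendix B) is $(\hat\pi^1,\log\hat\pi^1)$.

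## 3 The Limits of Reward Pretraining

Throughout this section, assume $S\ge4$, $N\ge SH$ and $H\ge c_0\log S$, where $c_0$ is a sufficiently large absolute constant.

**Theorem 1.** *There is an absolute constant $c_1$ such that every rule has risk*
$$\gtrsim\frac HN\Big(SH+\sqrt m\,e^{-c_1\sqrt{\log m}}\Big).$$
*This remains true if the rule may also run $N$ adaptively chosen reward-free episodes.*

The proof is in Appendix A.2.

The first term is the compounding-error rate of offline imitation. Xu et al. argue informally that compounding harms the execution of a cloned policy but has little effect on its use as a reward. In their error measure, however, no pair avoids it. At an unvisited state, the learner may choose an action that the expert almost never takes. The demonstrations do not reveal how costly that action is, so no reward can report the cost accurately.

The second term has a different source. Consider two branches with equal soft values. Their true values differ by the difference in the expert's entropy, which can be of order $H$. The learner misjudges how often the expert takes each branch, and the reward cancels this mistake only if it captures the entropy difference. That takes nearly $SA$ trajectories.

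We next consider restricted rules, starting with the baseline that reward pretraining must beat.

**Proposition 1.** *Every rule with an untrained reward has risk $\gtrsim\frac HN(SH+\sqrt N)$.*

**Proposition 2.** *(a) Every rule satisfies*
$$\sup_M\mathbb E\big[\mathcal E(\hat\pi,\hat r)+\mathrm{KL}(\hat\pi\|\pi^{[\hat r]})\big]\gtrsim\frac HN(SH+m).$$
*In particular, every tied rule has risk $\gtrsim\frac HN(SH+m)$.*

*(b) The CoPT-AIL rule has risk $\gtrsim\frac HN\min\{SAH,N\}$.*

The proofs are in Appendices A.3 and A.4.

Part (a) also describes a trade-off for the signed error. The divergence $\mathrm{KL}(\hat\pi\|\pi^{[\hat r]})$ measures how far entropy-regularized optimization of $\hat r$ would move the pretrained policy. A rule can beat the tied rate only by paying the difference in this divergence.

## 4 Split Policy–Reward Pretraining

### 4.1 Method

Proposition 2 points to two changes to CoPT-AIL. The first is to stop smoothing the policy. Add-one smoothing keeps the log-likelihood finite, which the reward needs. But it also gives extra weight to every action, and each may cost the policy order $H$.

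The second is to train the policy and the reward on independent data. For intuition, take one state, one step and a nearly uniform expert. Let $e$ and $e'$ be the errors in the action probabilities used for the policy and for the reward. To second order,
$$\mathcal E\approx\sum_a\frac{e_ae'_a}{\pi^{\rm E}(a)}.$$
Each of the $A$ terms has size about $1/N$. When $e=e'$, they are all nonnegative and sum to about $A/N$. When $e$ and $e'$ are independent, they have random signs and the sum has size about $\sqrt A/N$.

> **Algorithm 1: Split Policy–Reward Pretraining**
>
> 1. Split the demonstrations into $\mathcal D_1$ and $\mathcal D_2$, of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$.
> 2. Let $\hat\pi$ be the unsmoothed clone $\hat\pi^0$ computed from $\mathcal D_1$.
> 3. Let $\hat r=\log\hat\pi^1$, with $\hat\pi^1$ computed from $\mathcal D_2$.
> 4. Return $(\hat\pi,\hat r)$.

### 4.2 Theoretical Analysis

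The upper bounds hold for all $S$, $A$, $H$ and all $N\ge4$.

**Theorem 2.** *Algorithm 1 has risk at most $\frac HN\big(32L^2SH+9L\sqrt m\big)$.*

**Proposition 3.** *The other three lower bounds are also attained:*

- *(a) The rule $(\hat\pi^0,0)$ has risk at most $\frac HN(16SH\log N+\sqrt N)$.*
- *(b) The tied rule with $\lambda=1/A$ has risk $\lesssim L^2\frac HN(SH+m)$.*
- *(c) The CoPT-AIL rule has risk $\lesssim L^2\frac HN\min\{SAH,N\}$.*

Both results are proved in Appendix A.5. The main step is Lemma 4. It shows that, apart from a compounding term, the value of the unsmoothed clone fluctuates no more than a sample mean of returns does, up to a constant factor.

Comparing each rate with $\frac HN(SH+\sqrt N)$ gives the thresholds in Table 1. All four rates can differ polynomially. For example, take $S=H=x$, $A=x^3$ and $N=x^6$. Up to logarithms, the risk is $1$ for CoPT-AIL, $x^{-1}$ for the best tied rule, $x^{-2}$ for cloning with a zero reward, and $x^{-3}$ for Algorithm 1.

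These bounds hold in expectation. The next inequality also removes $C$ from the original high-probability guarantee.

**Proposition 4.** *For every policy $\pi$ with full support,*
$$\mathcal E(\pi,\log\pi)\le(4B+1)\,\mathrm{KL}(\pi^{\rm E}\|\pi)+4\sum_{h,s}d_h(s)\,\mathrm{KL}\big(\pi_h(\cdot|s)\,\|\,\pi^{\rm E}_h(\cdot|s)\big).$$

The proof is in Appendix A.6. For $\pi=\hat\pi^1$, Xu et al. (2026, Appendix A.3) bound the first divergence by $\widetilde O(SAH/N)$ and the sum by $\widetilde O(SAH^2/N)$, with high probability and without using $C$. Their reward error bound therefore holds with $\log(eA)$ in place of $C$. The difference can be large: on the instance used for Proposition 2(b), $\mathbb E\,C\ge e^{\lfloor H/3\rfloor}/6$.

## 5 Related Work

**Imitation Learning.** The closest work is Xu et al. (2026), whose model and error measure we use. We know of no earlier lower bound for this measure.

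Rajaraman et al. (2020) proved the $SH^2/N$ lower bound on the offline imitation gap. They also showed that the empirical policy attains it in expected signed gap, up to a logarithm. Our first construction adapts the rare-state instances of that paper and of Rajaraman et al. (2021). The new step is a comparison of three instances that cancels an arbitrary learned reward.

Foster et al. (2024) proved variance-dependent bounds for cloning stochastic experts. Their variance term carries the complexity of the policy class, which our tabular Lemma 4 avoids. Tiapkin et al. (2024) established the rate $SAH/N$ in forward KL divergence. The term $Hm/N$ in Proposition 2(a) is this known phenomenon, which we verify within the soft-optimal class. Zhou et al. (2026) obtain fast rates for a different quantity, a regularized saddle-point gap.

**Inverse Reinforcement Learning.** The fact that log-probabilities identify value differences goes back to Hotz and Miller (1993); see also van der Laan et al. (2025). Watson et al. (2023) construct a reward for which the clone is soft-optimal, and Proposition 2(a) gives a statistical price for that property.

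Van der Laan et al. (2026) develop asymptotically efficient inference for functionals of such rewards. Schlaginhaufen and Kamgarpour (2026) prove $O(1/N)$ rates in both KL directions for linear rewards, given access to the MDP and after a curvature-dependent burn-in. They also prove a local lower bound for parameter estimation. Our problem differs in optimizing over the policy and the reward jointly, uniformly over tabular instances.

**Functional Estimation.** The second term of Theorem 1 uses moment-matched priors, as in the entropy estimation lower bounds of Jiao et al. (2015) and Wu and Yang (2016). Estimating the two factors of a product error on separate samples is the idea behind the cross-fitting of Newey and Robins (2018).

## 6 Conclusion

We have characterized the reward error that pretraining can achieve for a soft-optimal expert. In the worst case, reward pretraining begins to help at $N\approx S^2H^2+SA$. The bound for CoPT-AIL can be improved by removing $C$ and, when $A\le SH^2$, the whole factor $A$. The remaining term $SH^2/N$ is unavoidable.

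Three limits of these results should be noted. The lower bounds concern the reward error, and they do not bound the imitation gap after extended fine-tuning. The reward of Algorithm 1, like that of CoPT-AIL, is not confined to $[0,1]$. Finally, when $A>SH^2$, a factor $e^{O(\sqrt{\log m})}$ may separate Theorems 1 and 2 in addition to logarithms.

## Appendix A: Omitted Proofs

### A.1 Two Families of Instances

Each lower bound averages over a fixed set of instances. We may therefore condition on the rule's internal randomness and treat the rule as deterministic.

Put $\theta=\lfloor A/2\rfloor/\lceil A/2\rceil\in[1/2,1]$, and note that $\lfloor A/2\rfloor\ge A/3$. Transitions and rewards at unreachable step–state pairs are arbitrary.

**The probe family.** Let $T=\lfloor H/3\rfloor$, $0<\epsilon\le1/(SH)$ and $0<\Delta\le T$. There is a start state, $S-3$ probe states, and two absorbing states called good and bad.

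- At steps $1,\dots,T$, every action at the start state leads to each probe with probability $\epsilon$, and otherwise stays put. After step $T$ the start state is absorbing.
- At probe $x$ and step $h$, a set $U_{h,x}$ of $\lceil A/2\rceil$ actions leads to the good state. The other actions lead to the bad state.
- All rewards are $1$, except that the bad state pays $1-\Delta/T$ in each of the last $T$ steps.

A trajectory meets at most one probe. Under every policy, probe $x$ is visited at step $h\in\{2,\dots,T+1\}$ with the same probability $d_h(x)\in[2\epsilon/3,\epsilon]$. The total probability $w$ of meeting a probe thus satisfies $SH\epsilon\lesssim w\le SH\epsilon$.

Let
$$z(\pi)=\sum_{h,x}d_h(x)\,\pi_h(\mathcal A\setminus U_{h,x}\mid x)\le w$$
be the probability of reaching the bad state. That state is entered by step $T+2\le H-T+1$, so $V^\pi_{r^\star}=H-\Delta z(\pi)$.

The expert is uniform away from the probes. At a probe it leaves $U_{h,x}$ with probability
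$$u(\Delta)=\frac{\theta e^{-\Delta}}{1+\theta e^{-\Delta}}\le e^{-\Delta},$$
and it is uniform within each group of actions. Its trajectory law is affine in $u(\Delta)$. Hence
$$\mathcal E(\pi,r)=\Delta\big(z(\pi)-wu(\Delta)\big)+b_0+b_1u(\Delta),\tag{4}$$
where $b_0$ and $b_1$ depend on $(U,\pi,r)$ but not on $\Delta$.

The binary divergence satisfies $\mathrm{kl}(y\|u)\ge y\log(1/u)-\log2$. Data processing at each probe therefore gives
$$\mathrm{KL}(\pi\|\pi^{\rm E})\ge\Delta z(\pi)-w.\tag{5}$$

**The fork family.** Fix a real number $n\in[1,N]$, and put $p=n/N$ and $\eta=n^{-1/2}$. There is a fork, an absorbing sink and $S'=S-2$ branch states.

- The initial state is the fork with probability $p$, and the sink otherwise. The sink pays $\log(3/2)$.
- At the fork, the first $\lfloor A/2\rfloor$ actions pay $\beta\in\{0,\eta\}$ and lead to a uniformly random branch state. The other actions pay $0$ and lead to the sink.
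- At a branch state, every action leads to a uniformly random branch state.
- Group the actions into $\lfloor A/2\rfloor$ pairs. A *cell* $i$ consists of a step $h\ge2$, a branch state and a pair. It has a parameter $t_i\in[-1/3,1/3]$, and its two actions pay $\log(3/2)+\log(1\pm t_i)\in[0,1]$. An unpaired action pays $\log(3/2)$.

The initial distribution and the transitions do not depend on $(\beta,t)$, so reward-free episodes reveal nothing about these parameters.

At the sink and at every branch state, $\sum_ae^{r^\star_h(s,a)}=3A/2$. These states therefore have equal soft values. The expert plays the actions of cell $i$ with probabilities $(1\pm t_i)/A$. From the fork it enters the branch with probability
$$q(\beta)=\frac{\theta e^\beta}{1+\theta e^\beta}\in[1/3,3/4].$$
Since $q'=q(1-q)$, we have $\delta:=q(\eta)-q(0)\ge3\eta/16$.

Over steps $2,\dots,H$, the expert's expected reward in the branch exceeds that in the sink by
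$$W(t)=\frac1{S'A}\sum_i\phi(t_i),\qquad\phi(x)=(1+x)\log(1+x)+(1-x)\log(1-x).$$
On $[-1/3,1/3]$ we have $x^2\le\phi(x)\le1$.

Fix a pair $(\pi,r)$. Let $q_\pi$ be the probability that $\pi$ enters the branch from the fork, and let $W_\pi(t)$ be its excess reward there. Up to additive terms that do not depend on $(\beta,t)$,
$$V^{\pi^{\rm E}}_{r^\star}=pq(\beta)\big(\beta+W(t)\big),\qquad V^\pi_{r^\star}=pq_\pi\big(\beta+W_\pi(t)\big),\qquad V^{\pi^{\rm E}}_r=pq(\beta)Y_r(t),$$
where $Y_r$ is affine in $t$. The value $V^\pi_r$ does not depend on $(\beta,t)$. Writing $\mathcal E_{\beta,t}$ for the reward error on instance $(\beta,t)$, we obtain
$$\mathcal E_{\eta,t}(\pi,r)-\mathcal E_{0,t}(\pi,r)=p\eta\big(q(\eta)-q_\pi\big)+p\delta\big(W(t)-Y_r(t)\big).\tag{6}$$

Let $\mathbb P_{\beta,t}$ be the law of the demonstrations. The function $\beta\mapsto\log(1+\theta e^\beta)$ has second derivative at most $1/4$, so
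$$\mathrm{KL}(\mathbb P_{0,t}\|\mathbb P_{\eta,t})=Np\,\mathrm{kl}\big(q(0)\|q(\eta)\big)\le Np\eta^2/8=1/8.$$
Pinsker's inequality gives
$$\mathrm{TV}(\mathbb P_{0,t},\mathbb P_{\eta,t})\le1/4.\tag{7}$$
By convexity, (7) also holds after mixing both laws over the same prior on $t$.

### A.2 Proof of Theorem 1

It suffices to prove the two terms separately.

**The term $SH^2/N$.** Use the probe family with $\epsilon=1/(2N)$, and draw the sets $U_{h,x}$ independently and uniformly. For $j=1,2,3$, let $\Delta_j=jT/3$ and $u_j=u(\Delta_j)$, and let $\mathcal E_j$ be the corresponding reward error. For $c_0$ large enough, the assumption $H\ge c_0\log S$ gives
$$e^{-T/3}(1+SH)\le1/144.\tag{8}$$

Choose $\omega\in(0,1)$ with $u_2=\omega u_1+(1-\omega)u_3$. Then $\omega\le u_2/u_1\le2e^{-T/3}\le1/4$. This combination cancels $b_0$ and $b_1$ in (4). For every pair $(\pi,r)$,
$$\begin{aligned}\sum_{j=1}^3|\mathcal E_j|&\ge\omega\mathcal E_1+(1-\omega)\mathcal E_3-\mathcal E_2\\&\ge\frac T3(1-2\omega)z(\pi)-Twu_2\\&\ge T\Big(\frac{z(\pi)}6-wu_1\Big).\end{aligned}\tag{9}$$

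Consider an auxiliary experiment in which the demonstrator has $u=0$, and let $\tilde\pi$ be the rule's policy in that experiment. All $2N$ episodes, demonstrated and online, miss a given probe $(h,x)$ with probability at least $(1-\epsilon)^{2N}\ge1/4$. Conditional on this event, $U_{h,x}$ is uniform and independent of the observations. Each action lies outside it with probability at least $1/3$. Thus
$$\mathbb E\,z(\tilde\pi)\ge w/12.\tag{10}$$

Couple the three actual experiments with the auxiliary one. In each demonstration, use one shared uniform variable to decide whether the expert leaves $U_{h,x}$. All four datasets then coincide outside an event $F$ with $\mathbb P(F)\le Nwu_1\le SHu_1$. The transitions are identical, so outside $F$ the online episodes and the outputs can be made to coincide as well. By (8)–(10),
$$\sum_j\mathbb E|\mathcal E_j|\ge Tw\Big(\frac1{72}-\mathbb P(F)-u_1\Big)\ge\frac{Tw}{144}\gtrsim\frac{SH^2}N.$$

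**The term involving $\sqrt m$.** We may assume $H\le m$, since otherwise the first term dominates. We use the fork family.

*Step 1: two priors.* Let $k=2+2\lceil\sqrt{\log m}\,\rceil$, an even integer that is at least $4$. Set $x_j=(2j-k)/(3k)$ for $0\le j\le k$. Let $\nu_0$ put mass $2^{1-k}\binom kj$ on $x_j$ for even $j$, and let $\nu_1$ do the same for odd $j$.

By the mean value theorem for finite differences, every smooth $f$ satisfies
$$\int f\,d(\nu_0-\nu_1)=2(3k)^{-k}f^{(k)}(\xi)$$
for some $|\xi|\le1/3$. In particular, the two measures agree on polynomials of degree at most $k-1$.

We have $\phi^{(k)}(x)=(k-2)!\,[(1+x)^{1-k}+(1-x)^{1-k}]\ge2(k-2)!$. Using $k!\ge(k/e)^k$ and $k^2\le2^k$,
$$\gamma:=\int\phi\,d(\nu_0-\nu_1)\ge4k^{-2}(3e)^{-k}\ge17^{-k}.$$
Also $\gamma\le1$. Under prior $b\in\{0,1\}$, draw the $t_i$ independently from $\nu_b$.

*Step 2: few repeated cells.* Set
$$\zeta=\min\{\gamma/64,\ m^{-2/(k-2)}\},\qquad n=\min\{N,\ \zeta S'A/2\}\in[\zeta m/4,\ m].$$
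Both $\gamma$ and $\zeta$ are at least $e^{-O(\sqrt{\log m})}$. It therefore suffices to prove that the risk is $\gtrsim\gamma H\sqrt n/N$. If $n<1$, this follows from the first term, so assume $n\ge1$.

Under every $\mathbb P_{\beta,t}$, the number of visits to a cell is binomial with mean at most $2n/(S'A)\le\zeta$. These means sum to at most $nH\le m^2$.

Let $\mathcal G$ be the set of datasets in which every cell is visited at most $k-2$ times and at most a $\gamma/4$ fraction of the cells is visited. A binomial variable with mean $v$ reaches $k-1$ with probability at most $v^{k-1}/(k-1)!$. A union bound and Markov's inequality give
$$\mathbb P_{\beta,t}(\mathcal G^c)\le\frac{m^2\zeta^{k-2}}{(k-1)!}+\frac{4\zeta}\gamma\le\frac16+\frac1{16}<\frac14.$$

*Step 3: the posteriors.* The likelihood of a dataset $\mathcal D$ is a factor that does not depend on $t$, multiplied by
$$\prod_i(1+t_i)^{n_i^+}(1-t_i)^{n_i^-},$$
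where $n_i^\pm$ count the two actions of cell $i$. The posterior of $t$ is therefore a product measure that does not depend on $\beta$.

For $\mathcal D\in\mathcal G$, each factor has degree at most $k-2$. Moment matching has two consequences:

- The marginal probability $\bar{\mathbb P}_\beta(\mathcal D)$ is the same under both priors.
- The posterior mean of $t$ is the same under both priors. So is the posterior mean of $Y_r(t)$, for every $r$.

In contrast, each unvisited cell contributes $\gamma$ to the difference between the posterior means of $\sum_i\phi(t_i)$, and each visited cell contributes at least $-1$. There are at least $(H-1)S'A/3$ cells, so
$$\mathbb E_0[W\mid\mathcal D]-\mathbb E_1[W\mid\mathcal D]\ge\frac{H-1}3\Big[\Big(1-\frac\gamma4\Big)\gamma-\frac\gamma4\Big]\ge\frac{(H-1)\gamma}6.$$

*Step 4: cancellation.* Fix $\mathcal D\in\mathcal G$, which fixes the rule's output. Take the posterior mean of (6) under each prior and subtract. Only the term in $W$ survives. Hence
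$$\sum_{\beta\in\{0,\eta\}}\sum_{b\in\{0,1\}}\mathbb E_b\big[|\mathcal E_{\beta,t}|\,\big|\,\mathcal D\big]\ge p\delta(H-1)\gamma/6.$$
By (7) and Step 2, $\sum_{\mathcal D\in\mathcal G}\min_\beta\bar{\mathbb P}_\beta(\mathcal D)\ge1/2$. The four Bayes risks thus sum to at least
$$p\delta(H-1)\gamma/12\gtrsim\gamma H\sqrt n/N.\qquad\blacksquare$$

### A.3 Proof of Proposition 1

Theorem 1 gives the first term. For the second, use the fork family with $n=N$. The reward $r$ is now fixed. By (6) and (7), for each $t$ the expected absolute errors at $(0,t)$ and $(\eta,t)$ sum to at least
$$\tfrac34\big(\delta\,|W(t)-Y_r(t)|-\eta\big).$$

Take the three vectors $t\in\{0,\pm\frac13\mathbf 1\}$. The function $Y_r$ is affine, while $W$ is even and $W(0)=0$. Therefore
$$\sum_t|W(t)-Y_r(t)|\ge W(\tfrac13\mathbf 1)\ge(H-1)/27.$$
The six expected errors sum to at least $\frac34\eta\big(\frac{H-1}{144}-3\big)$. For $c_0$ large enough, this is $\gtrsim H/\sqrt N$. $\blacksquare$

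### A.4 Proof of Proposition 2

**Part (a).** By (3), it suffices to bound each of the two divergences on its right side from below.

First take the probe instances of Appendix A.2 with $\Delta=T$. The coupling used there, together with (5), (8) and (10), gives
$$\mathbb E\,\mathrm{KL}(\hat\pi\|\pi^{\rm E})\ge Tw\big(\tfrac1{12}-\mathbb P(F)\big)-w\gtrsim SH^2/N.$$

Next take the fork family with $n=N$ and $\beta=0$. Draw the $t_i$ independently and uniformly from $\{\pm\tau\}$, where $\tau^2=\frac19\min\{1,S'A/N\}$. The transitions are fixed, so $\pi^{[\hat r]}$ is a function of the data.

Let $\ell_i(t_i)$ be the sum of $\big(\sqrt{\pi^{\rm E}}-\sqrt{\pi^{[\hat r]}}\big)^2$ over the two actions of cell $i$. Since KL divergence dominates squared Hellinger distance,
$$\mathrm{KL}(\pi^{\rm E}\|\pi^{[\hat r]})\ge\frac{q(0)}{S'}\sum_i\ell_i(t_i).$$
For every output,
$$\ell_i(\tau)+\ell_i(-\tau)\ge\frac{(\sqrt{1+\tau}-\sqrt{1-\tau})^2}A\ge\frac{\tau^2}A.$$

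Flipping $t_i$ changes the law of the data by a KL divergence of
$$N\,\frac{q(0)}{S'}\,\frac{2\tau}A\log\frac{1+\tau}{1-\tau}\le\frac{3N\tau^2}{S'A}\le\frac13,$$
and hence by at most $1/2$ in total variation. It follows that $\mathbb E\,\ell_i(t_i)\ge\tau^2/(4A)$. Summing over the cells gives
$$\mathbb E\,\mathrm{KL}(\pi^{\rm E}\|\pi^{[\hat r]})\ge(H-1)\tau^2/36\gtrsim Hm/N.$$

**Part (b).** Use any probe instance with $\Delta=T$ and $\epsilon=\min\{A/N,1/(SH)\}$. At a probe, $\hat\pi^1$ leaves $U_{h,x}$ with probability at least $(A/3)/(N_h(x)+A)$. Since $\mathbb EN_h(x)\le A$, Jensen's inequality gives $\mathbb E\,z(\hat\pi^1)\ge w/6$. By (3) and (5),
$$\mathbb E\,\mathcal E\ge w(T/6-1)\gtrsim SH^2\epsilon=\frac HN\min\{SAH,N\}.$$

On this instance the bad state shows that $C\ge z(\hat\pi^1)/(wu(T))$. Thus $\mathbb E\,C\ge e^T/6$, as claimed in Section 4.2. $\blacksquare$

### A.5 Proofs of Theorem 2 and Proposition 3

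**Theorem 2.** Condition on $\mathcal D_2$ and put $g=\log\pi^{\rm E}-\hat r$. By (1),
$$\mathcal E(\hat\pi,\hat r)=V^{\pi^{\rm E}}_g-V^{\hat\pi}_g.$$
We have $0\le-\hat r\le L-2$. Together with (2), this shows that Lemma 4 applies to $g$ and $\mathcal D_1$ with $G=HL$.

By the Cauchy–Schwarz inequality and Lemma 1,
$$\mathrm{Var}^{\pi^{\rm E}}\Big(\sum_hg_h\Big)\le H\sum_h\mathbb E^{\pi^{\rm E}}[g_h^2]\le HL^2\sum_{h,s}d_h(s)\,\mathsf H^2\big(\pi^{\rm E}_h(\cdot|s),\hat\pi^1_h(\cdot|s)\big).$$
Since $|\mathcal D_2|\ge N/3$, Lemma 2 bounds the expectation of the right side by $9H^2L^2m/N$. Lemma 4, Jensen's inequality and $|\mathcal D_1|\ge N/2$ now give
$$\mathbb E|\mathcal E|\le\frac{2\sqrt{18}\,HL\sqrt m}N+\frac{32SH^2L^2}N.\qquad\blacksquare$$

**Proposition 3(a).** Apply Lemma 4 with $g=r^\star$ and $G=H$. The return lies in $[0,H]$, so its variance is at most $H^2/4$. $\blacksquare$

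**Proposition 3(b) and (c).** Let $\lambda\in[1/A,1]$. By (3),
$$\mathcal E(\hat\pi^\lambda,\log\hat\pi^\lambda)=\mathrm{KL}(\pi^{\rm E}\|\hat\pi^\lambda)+\mathrm{KL}(\hat\pi^\lambda\|\pi^{\rm E}).$$
Since $\hat\pi^\lambda\ge1/(A(N+1))$, Lemmas 1 and 2 bound the expectation of the first term by $3LHm/N$.

The second term equals $\mathbb E^{\hat\pi^\lambda}\sum_h\psi_h(s_h)$, where $\psi_h(s)=\mathrm{KL}(\hat\pi^\lambda_h(\cdot|s)\|\pi^{\rm E}_h(\cdot|s))$. By (2), the expected sum of the $\psi_h$ from any step and state onward is at most $B$.

Execute $\hat\pi^\lambda$ by tossing a coin at each step, with heads probability
$$\alpha_h(s)=\frac{\lambda A}{N_h(s)+\lambda A}.$$
Play uniformly on heads and follow $\hat\pi^0$ on tails. Unvisited states always give heads. The probability of reaching $(h,s)$ with no earlier head is therefore at most $\mu_h(s)$, defined in Appendix B. Splitting the sum just after the first head gives
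$$\mathrm{KL}(\hat\pi^\lambda\|\pi^{\rm E})\le\sum_{h,s}\mu_h(s)\big(\psi_h(s)+\alpha_h(s)B\big).$$

By convexity, (2) and (11),
$$\mathbb E[\psi_h(s)\mid\mathcal F_h]\le\frac{A+\lambda AB}{N_h(s)+\lambda A}.$$
Using $\lambda A\ge1$ and Lemma 3, we obtain
$$\mathbb E\,\mathrm{KL}(\hat\pi^\lambda\|\pi^{\rm E})\le\min\Big\{B,\ \frac{11SH(A+2\lambda AB)\log N}N\Big\}.$$
Taking $\lambda=1/A$ proves (b), and taking $\lambda=1$ proves (c). $\blacksquare$

### A.6 Proof of Proposition 4

Let $Z=\sum_h\mathrm{KL}(\pi_h(\cdot|s_h)\|\pi^{\rm E}_h(\cdot|s_h))$. Stop at the first step, if any, where the partial sum exceeds $B$. The terms before that step total at most $\min\{Z,B\}$. By (2), the terms from that step onward have conditional mean at most $B$ under $\pi$. Hence
$$\mathrm{KL}(\pi\|\pi^{\rm E})=\mathbb E^\pi Z\le\mathbb E^\pi\min\{Z,B\}+B\,\mathbb P^\pi(Z>B)\le2\,\mathbb E^\pi\min\{Z,B\}.$$

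Apply the inequality $x\le2y+2(\sqrt x-\sqrt y)^2$ to the probabilities of each trajectory under $\pi$ and $\pi^{\rm E}$. Since KL divergence dominates squared Hellinger distance,
$$\mathbb E^\pi\min\{Z,B\}\le2\,\mathbb E^{\pi^{\rm E}}Z+2B\,\mathrm{KL}(\pi^{\rm E}\|\pi).$$
Substituting into (3) proves the claim. $\blacksquare$

## Appendix B: Useful Lemmas

In this appendix, the dataset has any size $N\ge2$. Write $\mathsf H^2(p,q)=\sum_a(\sqrt{p_a}-\sqrt{q_a})^2$, and recall that $\mathsf H^2\le\mathrm{KL}\le\chi^2$.

Let $\mathcal F_h$ be generated by the demonstrations up to and including the states at step $h$. Given $\mathcal F_h$, the actions at step $h$ are independent draws from the expert. Thus, whenever $N_h(s)\ge1$, the estimate $\hat\pi^0_h(\cdot|s)$ is conditionally unbiased and
$$\mathbb E\big[\chi^2\big(\hat\pi^0_h(\cdot|s)\,\|\,\pi^{\rm E}_h(\cdot|s)\big)\,\big|\,\mathcal F_h\big]=\frac{A-1}{N_h(s)}.\tag{11}$$

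The first lemma is standard; see Birgé and Massart (1998) for inequalities of this type.

**Lemma 1.** *If $q_a\ge e^{-\Lambda}$ for all $a$, then*
$$\mathrm{KL}(p\|q)\le(2+\Lambda)\,\mathsf H^2(p,q),\qquad\sum_ap_a\log^2\frac{p_a}{q_a}\le(2+\Lambda)^2\,\mathsf H^2(p,q).$$

*Proof.* For $0\le y\le e^{\Lambda/2}$, we have $|y\log y|\le(1+\Lambda/2)|y-1|$. With $y=\sqrt{p_a/q_a}$, apply this inequality in the identities
$$p_a\log\frac{p_a}{q_a}-p_a+q_a=4q_a\int_1^yx\log x\,dx,\qquad p_a\log^2\frac{p_a}{q_a}=4q_a(y\log y)^2,$$
and sum over $a$. $\blacksquare$

**Lemma 2.** *For $\lambda\in[1/A,1]$,*
$$\mathbb E\sum_{h,s}d_h(s)\,\mathsf H^2\big(\pi^{\rm E}_h(\cdot|s),\hat\pi^\lambda_h(\cdot|s)\big)\le\frac{3H\min\{SA,N\}}N.$$

*Proof.* The policy $\hat\pi^\lambda$ mixes $\hat\pi^0$ with the uniform policy, which has weight $\lambda A/(N_h(s)+\lambda A)$. By convexity, (11) and $\mathsf H^2\le2$, the conditional mean of each Hellinger term is at most $3A/(N_h(s)+1)$.

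Since $N_h(s)$ is binomial, $\mathbb E[d_h(s)/(N_h(s)+1)]\le1/N$. This gives the bound $3SAH/N$. The sum is also always at most $2H$. $\blacksquare$

Let $\mu_h(s)$ be the probability that $\hat\pi^0$ reaches $(h,s)$ with every earlier step–state pair present in the data. This quantity is $\mathcal F_h$-measurable. Call $(h,s)$ *reliable* if
$$d_h(s)\ge\frac{8\log N}N\qquad\text{and}\qquad N_h(s)\ge\frac{Nd_h(s)}2,$$
and let $I_{h,s}$ be the indicator of this event.

**Lemma 3.** *For every $(h,s)$,*
$$\mathbb E\big[\mu_h(s)(1-I_{h,s})\big]\le\frac{8\log N}N,\qquad\mathbb E\Big[\frac{\mu_h(s)}{N_h(s)+1}\Big]\le\frac{11\log N}N.$$

*Proof.* We have $\mu_1=\rho$. Conditional unbiasedness gives
$$\mathbb E[\mu_{h+1}(s')\mid\mathcal F_h]\le\sum_{s,a}\mu_h(s)\,\pi^{\rm E}_h(a|s)\,P_h(s'|s,a),$$
so $\mathbb E\mu_h(s)\le d_h(s)$ by induction. This proves both claims when $d_h(s)<8\log N/N$.

Otherwise, the Chernoff bound gives $\mathbb P(I_{h,s}=0)\le e^{-Nd_h(s)/8}\le1/N$, which proves the first claim. The reliable event adds at most $2\,\mathbb E\mu_h(s)/(Nd_h(s))\le2/N$ to the second expectation. $\blacksquare$

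**Lemma 4.** *Let $g$ be a fixed reward whose expected remaining sum lies in $[-G,G]$ from every step and state, under every policy. Then*
$$\mathbb E\big|V^{\hat\pi^0}_g-V^{\pi^{\rm E}}_g\big|\le2\sqrt{\frac{\mathrm{Var}^{\pi^{\rm E}}(\sum_hg_h)}N}+\frac{16\,GSH\log N}N.$$

*Proof.* Let $\pi'$ follow $\hat\pi^0$ until it first reaches an unreliable pair, and follow the expert from that step onward. Let $\tilde\mu_h(s)$ be the probability that $\pi'$ reaches $(h,s)$ with all earlier pairs reliable. Then $\tilde\mu_h(s)\le\mu_h(s)$, and $\tilde\mu_h(s)$ is $\mathcal F_h$-measurable. By Lemma 3,
$$\mathbb E\big|V^{\hat\pi^0}_g-V^{\pi'}_g\big|\le2G\sum_{h,s}\mathbb E\big[\tilde\mu_h(s)(1-I_{h,s})\big]\le\frac{16\,GSH\log N}N.\tag{12}$$

Fix any reward $f$. Let $Q^f_h$ be the expert's unregularized action-value function for $f$, and let $\sigma_h^2(s)$ be the variance of $Q^f_h(s,a)$ under $a\sim\pi^{\rm E}_h(\cdot|s)$. Telescoping the expert's value function along a trajectory of $\pi'$ gives
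$$V^{\pi'}_f-V^{\pi^{\rm E}}_f=\sum_{h,s}I_{h,s}\,\tilde\mu_h(s)\,\big\langle\hat\pi^0_h(\cdot|s)-\pi^{\rm E}_h(\cdot|s),\,Q^f_h(s,\cdot)\big\rangle.$$

Given $\mathcal F_h$, the terms at step $h$ are independent and centered. They are also $\mathcal F_{h+1}$-measurable. Hence the sum has mean zero and variance $\sum_{h,s}v_{h,s}\sigma_h^2(s)$, where
$$v_{h,s}=\mathbb E\big[I_{h,s}\,\tilde\mu_h(s)^2/N_h(s)\big]$$
and the integrand is zero when $I_{h,s}=0$.

Let $\kappa$ be the smallest number such that $v_{h,s}\le\kappa d_h(s)/N$ for all $(h,s)$. It is finite, because $v_{h,s}=0$ whenever $d_h(s)<8\log N/N$. The law of total variance gives $\sum_{h,s}d_h(s)\sigma_h^2(s)\le\mathrm{Var}^{\pi^{\rm E}}(\sum_hf_h)$. Therefore
$$\mathbb E\big(V^{\pi'}_f-V^{\pi^{\rm E}}_f\big)^2\le\frac\kappa N\,\mathrm{Var}^{\pi^{\rm E}}\Big(\sum_hf_h\Big).\tag{13}$$

We now use (13) to bound $\kappa$ itself. Take $f$ to be the indicator of a pair $(h,s)$. Then $V^{\pi'}_f\ge\tilde\mu_h(s)$ and $\mathbb EV^{\pi'}_f=d_h(s)$, so
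$$\mathbb E\,\tilde\mu_h(s)^2\le d_h(s)^2+\kappa d_h(s)/N.$$
If $v_{h,s}>0$, then $Nd_h(s)\ge8\log N\ge4$, and
$$v_{h,s}\le\frac2{Nd_h(s)}\Big(d_h(s)^2+\frac{\kappa d_h(s)}N\Big)\le\Big(2+\frac\kappa2\Big)\frac{d_h(s)}N.$$
Thus $\kappa\le2+\kappa/2$, that is, $\kappa\le4$. Apply (13) with $f=g$, use Jensen's inequality, and add (12). $\blacksquare$
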